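# Decimation Relations between the Real, Complex and Quaternion Ginibre Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Ginibre's three ensembles are exactly related at finite dimension. In a real spectrum we keep one eigenvalue of each conjugate pair and every second real eigenvalue. For a real matrix of odd dimension $2n+1$ this leaves $n$ points, and all their correlation functions follow from those of the $n\times n$ quaternion ensemble by applying a weighted Laplacian in each variable. For two independent real matrices of dimensions $N$ and $N+1$ it leaves $N$ points, and a first-order operator produces their correlations from the $N\times N$ complex ensemble. In particular, the alternate real eigenvalues of the two matrices are determinantal, with a multiple of the complex Ginibre kernel restricted to the real axis. The alternate moduli of the real eigenvalues of a single matrix are determinantal too. We also obtain explicit monotone couplings of the imaginary parts. All this holds for the partly symmetric Gaussian ensembles. The relations extend to truncated orthogonal matrices with $L\ge2$ rows and columns removed, where the quaternion relation needs even $L\ge4$.

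## 1. Introduction

Sommers and Wieczorek [1] wrote all eigenvalue correlations of the real Ginibre ensemble as Pfaffians, in even and in odd dimension. Two features set their solution apart from those of the complex and quaternion ensembles [2]. Every conjugate pair $x\pm iy$ carries the factor $\operatorname{erfc}(\sqrt2\,y)$, and odd dimension needs one extra Grassmannian. Up to constants, the first and second derivatives of this error function are exactly the corresponding factors of the complex and the quaternion ensemble. We ask whether this reflects a relation between the three spectra. It does, and the term that distinguishes odd dimension is what produces it.

For Hermitian and unitary matrices such relations are classical. Dyson [3] conjectured, and Gunson [4] proved, that alternate levels of two superposed circular orthogonal ensembles form the unitary ensemble. Mehta and Dyson [5] obtained the symplectic ensemble from alternate levels of one orthogonal ensemble. Forrester and Rains [6] found the Gaussian versions

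$$\operatorname{even}(\mathrm{GOE}_N\cup \mathrm{GOE}_{N+1})=\mathrm{GUE}_N,\qquad \operatorname{even}(\mathrm{GOE}_{2n+1})=\mathrm{GSE}_n. \tag{1}$$

Bornemann and La Croix [7] showed that alternate singular values of one GOE matrix are determinantal. A review is given in [8].

For the Ginibre ensembles the known links concern kernels and particular averages. The real and complex kernels contain the same truncated exponential [1, 9]. Forrester and Nagao [10] evaluated the real skew product by partial integrations that lead to the complex scalar product. The quaternion kernel obeys a differential equation whose source contains the complex kernel [11, 12]. Closest to our results on the real axis are two determinants for even $N$: Forrester's for a symmetric gap [13], and that of Kanzieper et al. for the number of real eigenvalues [14]. As far as we know, no analogue of (1) for the joint laws has been given, either in the plane or on the real axis.

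Here we will derive such analogues with the Grassmannian formalism of [1]. One consequence can be stated at once. The $k$-point density of non-real eigenvalues of the real Ginibre ensemble of dimension $2n+1$, at points $z_j=x_j+iy_j$ with $y_j>0$, equals

$$\prod_{j=1}^k\operatorname{erfc}(\sqrt2\,y_j)\;\Delta_1\cdots\Delta_k\Big[R_k^{\mathbb H}(z_1,\dots,z_k)\prod_{j=1}^k\sqrt{\frac\pi2}\,\frac{e^{2y_j^2}}{8y_j}\Big]. \tag{2}$$

In this formula $\Delta_j$ is the Laplacian in $z_j$, and $R_k^{\mathbb H}$ is the $k$-point density of the quaternion ensemble of dimension $n$, normalized as in section 2. The complete relations, which include alternate real eigenvalues, are eqs. (19), (26) and (30). Section 5 draws probabilistic consequences, and section 6 treats truncated orthogonal matrices.

## 2. Joint densities of eigenvalues

### 2.1. The three ensembles

Let $G$ be a square matrix with real, complex or quaternion entries. Its density is proportional to $\exp(-\frac12\sum G_{ij}^2)$ in the real case and to $\exp(-\sum|G_{ij}|^2)$ in the other two. We consider

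$$J=\tfrac12(G+G^\dagger)+\tfrac a2\,(G-G^\dagger),\qquad 0<a\le1,$$

with the same $a$ in all three cases. Ginibre's ensembles have $a=1$. We write $z=x+iy$, $\mathbb C_+=\{y>0\}$, $\gamma=\sqrt{1+a^{-2}}$ and

$$\omega(z)=e^{-z^2/2},\qquad E(y)=\operatorname{erfc}(\gamma y),\qquad g(y)=\frac{\gamma}{\sqrt\pi}\,e^{-\gamma^2y^2}.$$

Then $E(0)=1$, $E'=-2g$ and $E''=4\gamma^2y\,g$. For $y\ge0$ we have

$$E(y)=\int_y^\infty 2g(t)\,dt=\int_y^\infty(t-y)E''(t)\,dt. \tag{3}$$

Let $V$ denote the Vandermonde product. A real $J$ of dimension $N$ has real eigenvalues $s_1<\dots<s_\ell$ and eigenvalues $z_1,\dots,z_m$ in $\mathbb C_+$, where $\ell+2m=N$. Their joint density is [15, 16, 10]

$$C_N\,\frac{2^m}{m!}\,|V(s,z,\bar z)|\prod_{i=1}^\ell\omega(s_i)\prod_{j=1}^m|\omega(z_j)|^2E(y_j), \tag{4}$$

where $C_N$ does not depend on $\ell$. For the complex and quaternion ensembles the densities are [2, 17, 18]

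$$P^{\mathbb C}\propto|V(z)|^2\prod_{j=1}^N|\omega(z_j)|^2g(y_j)\quad\text{on }\mathbb C^N, \tag{5}$$

$$P^{\mathbb H}\propto|V(z,\bar z)|\prod_{j=1}^n|\omega(z_j)|^2E''(y_j)\quad\text{on }\mathbb C_+^n. \tag{6}$$

Their $k$-point densities are called $R_k^{\mathbb C}$ and $R_k^{\mathbb H}$. Since $|\omega|^2=e^{y^2-x^2}$ and $\gamma>1$, all integrals below converge absolutely.

Put $H_j(z)=z^j\omega(z)$. Let $h_0,h_1,\dots$ arise from $H_0,H_1,\dots$ by Gram–Schmidt orthonormalization in the norm

$$\|H\|_a^2=\int_{\mathbb C}|H(z)|^2g(y)\,d^2z. \tag{7}$$

The function $h_j$ is real on the real axis and has parity $(-1)^j$. For $a=1$ it is $H_j/(\sqrt{2\pi}\,j!)^{1/2}$. The density (5) is determinantal:

$$R_k^{\mathbb C}=\det\big[\kappa_N(z_i,\bar z_j)\big]_{i,j\le k}\prod_{j=1}^k g(y_j),\qquad \kappa_N(z,w)=\sum_{j=0}^{N-1}h_j(z)h_j(w). \tag{8}$$

### 2.2. Dimension $N=3$

The mechanism can be seen for $N=3$ and $a=1$, where $C_3=1/4\pi$. Either there is one eigenvalue $z$ in $\mathbb C_+$, or there is a middle real eigenvalue $x$. Integrating (4) over the other real eigenvalues gives the respective densities

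$$\frac{2y}{\sqrt{2\pi}}\,(1+|z|^2)\,e^{y^2-x^2}E(y)\qquad\text{and}\qquad\frac{e^{-x^2}}{2\sqrt{2\pi}}. \tag{9}$$

A $1\times1$ quaternion matrix has $P^{\mathbb H}=\frac4\pi y^2e^{-|z|^2}$, so that

$$f=\frac{P^{\mathbb H}}{E''}=\frac{y\,e^{y^2-x^2}}{2\sqrt{2\pi}}.$$

The two densities in (9) are $E\,\Delta f$ and $\partial_yf|_{y=0}$.

## 3. Generating functional

### 3.1. Decimated spectra

We define three configurations. In each of them the total number of points is not random.

- **Odd spectrum.** Take a real $J$ of dimension $2n+1$. Keep its eigenvalues in $\mathbb C_+$ and the second, fourth, … of its real eigenvalues. This gives $n$ points.
- **Superposed spectrum.** Take the union of the spectra of two independent real matrices of dimensions $N$ and $N+1$. Keep the points in $\mathbb C_+$ and the second, fourth, … of the real points of the union. This gives $N$ points.
- **Folded spectrum.** Take a real $J$ of dimension $N$. Replace each eigenvalue in $\mathbb C_+$ by $|x|+iy$, and add the second largest, fourth largest, … of the moduli of the real eigenvalues. This gives $\lfloor N/2\rfloor$ points in the quadrant $x>0$, $y\ge0$.

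Their $k$-point densities are called $R_k^{\rm odd}$, $R_k^{\rm sup}$ and $R_k^{\rm fold}$. They are taken with respect to the measure $\nu$ that is area on $\mathbb C_+$ and length on $\mathbb R$. In the notation of [1], a real argument therefore stands for the coefficient of $\delta(y)$.

### 3.2. Vandermonde determinant

With Grassmannians $\eta_0,\dots,\eta_{N-1}$ we form

$$\psi(z)=\sum_{j=0}^{N-1}\eta_jH_j(z),\qquad \Pi(z)=-2iE(y)\,\psi(\bar z)\psi(z).$$

Let $\langle\cdot\rangle$ be the Berezin integral, that is, the coefficient of the ordered product of all generators. Then

$$\langle\psi(w_1)\cdots\psi(w_N)\rangle=\prod_{i<j}(w_j-w_i)\prod_j\omega(w_j).$$

Take the arguments in the order $s_1,\dots,s_\ell,\bar z_1,z_1,\dots,\bar z_m,z_m$. Each pair contributes $z_j-\bar z_j=2iy_j$, and the product of the remaining factors is positive. Hence (4) equals

$$\frac{C_N}{m!}\,\big\langle\psi(s_1)\cdots\psi(s_\ell)\,\Pi(z_1)\cdots\Pi(z_m)\big\rangle. \tag{10}$$

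An invertible linear change of generators multiplies $\langle\cdot\rangle$ by a nonzero constant. From now on $\propto$ hides only nonzero constants that depend neither on the points nor on how many of them are real.

We will use the basis of derivatives familiar from skew-orthogonal polynomials [19, 10]. Since $H_j'=jH_{j-1}-H_{j+1}$, the functions $\omega,H_0',\dots,H_{N-2}'$ span the same space as $H_0,\dots,H_{N-1}$. There are therefore new generators $\xi,\xi_0,\dots,\xi_{N-2}$ with

$$\psi=\xi\,\omega+\chi',\qquad\chi=\sum_{j=0}^{N-2}\xi_jH_j,\qquad\int_{\mathbb R}\psi\,dx=\xi\int_{\mathbb R}\omega\,dx. \tag{11}$$

### 3.3. Alternate variables

Let $\alpha(x)$ and $\beta(x)$ be linear in the generators, and put $A(x)=\int_{-\infty}^x\alpha$. We fix $t_1<\dots<t_r$ and integrate over $\sigma_0<t_1<\sigma_1<\dots<t_r<\sigma_r$:

$$\int\alpha(\sigma_0)\beta(t_1)\alpha(\sigma_1)\cdots\beta(t_r)\alpha(\sigma_r)\,d\sigma=\prod_{j=1}^r\big[A(t_j)\beta(t_j)\big]\;A(\infty). \tag{12}$$

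Indeed, the integrations give $A(t_1)$, $A(t_2)-A(t_1)$, …, $A(\infty)-A(t_r)$. Going from left to right we may drop each subtracted term, because $A(t_j)^2=0$. This is Mehta's method [20] in the form used in [1].

### 3.4. Weights

Let $W(z)$ be homogeneous of degree two in $2n$ generators, so that its values commute. We say that a configuration of $n$ points *has weight $W$* if its symmetric joint density is proportional to $\langle W(z_1)\cdots W(z_n)\rangle$.

For the measure $\nu$ this has an equivalent form, because $\binom nr r!/n!=1/m!$ when $r+m=n$. The density of $r$ ordered real points $t_i$ and $m$ points $z_j$ in $\mathbb C_+$ must be proportional to $\frac1{m!}\langle\prod W(t_i)\prod W(z_j)\rangle$.

Put $T=\int W$. The mean $Z[u]$ of $\prod_ju(z_j)$ and the $k$-point densities are then

$$Z[u]=\frac{\langle(\int uW)^n\rangle}{\langle T^n\rangle},\qquad R_k=\frac{n!}{(n-k)!}\,\frac{\langle W(z_1)\cdots W(z_k)\,T^{n-k}\rangle}{\langle T^n\rangle}. \tag{13}$$

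Suppose that a linear operator takes one weight into another and that both have the same total $T$. By (13), the same operator applied in each variable relates all their $k$-point densities.

## 4. Correlation functions

### 4.1. Odd dimension and the quaternion ensemble

Let $N=2n+1$, so that $\ell=2r+1$ and $r+m=n$. We apply (12) with $\alpha=\beta=\psi$ to (10). The last factor is $\int_{\mathbb R}\psi$, whose coefficients form the extra row and column of the odd-dimensional Pfaffian in [1]. By (11) it is a nonzero multiple of $\xi$.

In all other factors we may therefore put $\xi=0$, which replaces $A$ by $\chi$ and $\psi$ by $\chi'$. We then integrate out $\xi$. Thus the odd spectrum has the weight

$$W(z)=\begin{cases}-2iE(y)\,\chi'(\bar z)\chi'(z),&y>0,\\ \chi(x)\chi'(x),&y=0,\end{cases}\qquad\chi=\sum_{j=0}^{2n-1}\xi_jH_j. \tag{14}$$

Now put

$$\Phi(z)=\frac1{2i}\,\chi(\bar z)\chi(z).$$

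By the Vandermonde formula of section 3.2, the quaternion spectrum (6) has the weight $E''\Phi$ on $\mathbb C_+$. Using $\Delta=4\partial_z\partial_{\bar z}$ and anticommutation, we find

$$\Delta\Phi=-2i\,\chi'(\bar z)\chi'(z),\qquad\Phi|_{y=0}=0,\qquad\partial_y\Phi|_{y=0}=\chi\chi'. \tag{15}$$

Hence $W=\mathcal L(E''\Phi)$, where for $f$ smooth up to the real axis we define

$$\mathcal L(E''f)(z)=\begin{cases}E(y)\,\Delta f(z),&y>0,\\ \partial_yf(x),&y=0.\end{cases} \tag{16}$$

It remains to compare the totals. We do this with a test function, which will be needed again in section 5.2. For bounded measurable $v$ let

$$u(y)=\frac1{E(y)}\int_y^\infty(t-y)E''(t)\,v(t)\,dt. \tag{17}$$

Put $q(y)=\int\Phi(x+iy)\,dx$. Then $q(0)=0$ and $\int\Delta\Phi\,dx=q''$. Fubini's theorem and Taylor's formula give

$$\begin{aligned}\int u(y)\,W\,d\nu&=u(0)q'(0)+\int_0^\infty uE\,q''\,dy\\&=\int_0^\infty v(t)E''(t)\Big[t\,q'(0)+\int_0^t(t-y)q''(y)\,dy\Big]dt\\&=\int_{\mathbb C_+}v(y)\,E''(y)\,\Phi\,d^2z.\end{aligned} \tag{18}$$

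For $v=1$ we have $u=1$ by (3), so the totals agree. With (13) we have proved the first relation.

*For $0<a\le1$ and $1\le k\le n$, the odd spectrum of dimension $2n+1$ and the quaternion spectrum of dimension $n$ satisfy*

$$R_k^{\rm odd}=\mathcal L_1\cdots\mathcal L_k\,R_k^{\mathbb H}. \tag{19}$$

Here $\mathcal L_j$ acts on $z_j$, and each argument may be real or non-real. Decimation does not touch the non-real eigenvalues, so (19) contains (2). When all arguments are real it gives

$$R_k^{\rm odd}(x_1,\dots,x_k)=\Big(\frac{\sqrt\pi}{4\gamma^3}\Big)^k\lim_{y_1,\dots,y_k\downarrow0}\frac{R_k^{\mathbb H}(z_1,\dots,z_k)}{y_1^2\cdots y_k^2}. \tag{20}$$

The quaternion matrix almost surely has no real eigenvalues. Nevertheless, the leading coefficients of its correlations at the real axis are, up to the constant in (20), the correlations of every second real eigenvalue of the real matrix.

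### 4.2. Two consecutive dimensions and the complex ensemble

We describe the matrix of dimension $N+1$ by $\psi,\Pi$ with generators $\eta_0,\dots,\eta_N$. For the matrix of dimension $N$ we use $\tilde\psi,\tilde\Pi$ with further generators $\tilde\eta_0,\dots,\tilde\eta_{N-1}$. All $2N+1$ generators anticommute.

Let the union have real points $s_1<\dots<s_{2r+1}$ and $m=N-r$ points in $\mathbb C_+$. Its density is the product of two expressions (10), summed over the ways of assigning the points to the two matrices. We may include assignments with the wrong number of eigenvalues, because their Berezin integral vanishes. After symmetrization the non-real points give $\frac1{m!}\prod_j(\Pi+\tilde\Pi)(z_j)$.

Let $S\subset\{1,\dots,2r+1\}$ label the real points of the smaller matrix, and let $d=|S|$. Bringing $\prod_{l\in S}\tilde\psi(s_l)\prod_{l\notin S}\psi(s_l)$ into increasing order of $l$ costs the sign

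$$(-1)^{d(d+1)/2}\prod_{l\in S}(-1)^l.$$

Only $d\equiv N \pmod 2$ contributes. For such $d$ the first factor is a fixed multiple of $i^d$, since both change sign when $d$ increases by two. The sum over $S$ is therefore a constant times the ordered product

$$\prod_{l=1}^{2r+1}\big(\psi+i(-1)^l\tilde\psi\big)(s_l)=\psi_-(s_1)\psi_+(s_2)\psi_-(s_3)\cdots\psi_-(s_{2r+1}),$$

where $\psi_\pm=\psi\pm i\tilde\psi$. This is the usual combination of two real fermions into one complex fermion. In the same fields,

$$(\Pi+\tilde\Pi)(z)=-iE(y)\big[\psi_-(\bar z)\psi_+(z)+\psi_+(\bar z)\psi_-(z)\big]. \tag{21}$$

We take $\eta_j\pm i\tilde\eta_j$ for $j<N$, together with $\eta_N$, as new generators. Every term of the density contains $r+1+m=N+1$ factors $\psi_-$. The field $\psi_-$ involves exactly $N+1$ generators, one of which is $\eta_N$. Hence every term is already a multiple of $\eta_N$, and we may delete $\eta_N$ from $\psi_+$. Treating $\psi_-$ as in (11), we obtain

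$$\psi_-=\xi\omega+\chi',\qquad\psi_+\to\chi^*,\qquad\chi=\sum_{j=0}^{N-1}\xi_jH_j,\qquad\chi^*=\sum_{j=0}^{N-1}\xi_j^*H_j,$$

with independent generators $\xi,\xi_j,\xi_j^*$.

Now we apply (12) with $\alpha=\psi_-$ and $\beta=\chi^*$. As before, its last factor removes $\xi$ from all the others. The superposed spectrum therefore has the weight

$$W(z)=\begin{cases}iE(y)\big[\chi'(z)\chi^*(\bar z)-\chi'(\bar z)\chi^*(z)\big],&y>0,\\ \chi(x)\chi^*(x),&y=0.\end{cases} \tag{22}$$

Put $\Gamma(z)=\chi(z)\chi^*(\bar z)$. Since $\langle\prod_i\Gamma(z_i)\rangle\propto|\det[H_j(z_i)]|^2$, the complex spectrum (5) has the weight $g\Gamma$ on $\mathbb C$. Moreover $W=\mathcal D(g\Gamma)$, where, with $\partial=\frac12(\partial_x-i\partial_y)$,

$$\mathcal D(gf)(z)=\begin{cases}iE(y)\big[(\partial f)(z)-(\partial f)(\bar z)\big],&y>0,\\ f(x),&y=0.\end{cases} \tag{23}$$

To compare the totals we put, for bounded measurable $v$,

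$$u(y)=\frac1{E(y)}\int_y^\infty2g(t)\,v(t)\,dt, \tag{24}$$

and this time $q(y)=\frac12\int[\Gamma(x+iy)+\Gamma(x-iy)]\,dx$. The $x$-derivatives in (23) integrate to zero, so $\int W\,dx=E\,q'$ for $y>0$. On the axis, $\int W\,dx=q(0)$. Thus

$$\begin{aligned}\int u(y)\,W\,d\nu&=u(0)q(0)+\int_0^\infty uE\,q'\,dy\\&=\int_0^\infty2g(t)v(t)\,q(t)\,dt=\int_{\mathbb C}v(|y|)\,g(y)\,\Gamma\,d^2z.\end{aligned} \tag{25}$$

Again $v=1$ gives $u=1$, and (13) yields the second relation.

*For $0<a\le1$ and $1\le k\le N$, the superposed spectrum of dimensions $N,N+1$ and the complex spectrum of dimension $N$ satisfy*

$$R_k^{\rm sup}=\mathcal D_1\cdots\mathcal D_k\,R_k^{\mathbb C}. \tag{26}$$

### 4.3. A single matrix of any dimension

For one matrix, the even and odd parts of $\psi$ take over the roles of $\psi_\pm$. Let $N\ge2$ and let $I=\{N-2,N-4,\dots\}$, ending in $0$ or $1$. We write $\psi=\alpha+\beta$, where $\beta$ contains the terms with $j\in I$. Then

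$$\psi(-z)=(-1)^{N-1}(\alpha-\beta)(z).$$

Let $\rho_1<\dots<\rho_\ell$ be the moduli of the real eigenvalues. In (10), the eigenvalue of largest modulus stands last if it is positive and first if it is negative. By induction, the sum of the real factors over all signs is the ordered product

$$\prod_{l=1}^\ell\big[\psi(\rho_l)+(-1)^{l-1}\psi(-\rho_l)\big]=2^\ell\cdots\alpha(\rho_{\ell-2})\,\beta(\rho_{\ell-1})\,\alpha(\rho_\ell), \tag{27}$$

where we used $\ell\equiv N\pmod2$. Each folded non-real point contributes

$$\Pi(z)+\Pi(-\bar z)=-4iE(y)\big[\alpha(\bar z)\beta(z)+\beta(\bar z)\alpha(z)\big]. \tag{28}$$

This is four times an expression of the form (21), and the factor $2^\ell4^m=2^N$ is constant.

We put $\chi^*=\beta$ and $\chi=\sum_{j\in I}\xi_jH_j$. The change of generators (11) respects parity. It gives $\alpha=\chi'$ for even $N$ and $\alpha=\xi\omega+\chi'$ for odd $N$.

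We integrate over $\rho_\ell,\rho_{\ell-2},\dots$ as in (12), but from right to left and with $A(x)=-\int_x^\infty\alpha$. Each retained point $t$ gives $-\beta(t)A(t)=A(t)\beta(t)$. For even $N$ we have $A=\chi$. For odd $N$ there is one more factor,

$$-A(0)=\xi\int_0^\infty\omega\,dx,$$

because $\chi$ is then an odd function. This factor removes $\xi$ from the others.

In both cases the folded spectrum has the weight (22) on the quadrant, with the sums defining $\chi,\chi^*$ restricted to $I$. This weight is invariant under $z\mapsto-\bar z$. By (25), its total over the quadrant is $\frac12\int_{\mathbb C}g\Gamma$.

With the same restriction, $g\Gamma$ is the weight of the density proportional to $|\det[H_j(z_i)]_{j\in I}|^2\prod_ig(y_i)$. By parity, the $H_j$ and the $h_j$ with $j\in I$ span the same space. This density is therefore determinantal with kernel

$$\kappa_I(z,w)=\sum_{j\in I}h_j(z)h_j(w). \tag{29}$$

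Inserting the halved total into (13), we obtain the third relation.

*For $0<a\le1$, $N\ge2$ and $1\le k\le\lfloor N/2\rfloor$,*

$$R_k^{\rm fold}=2^k\,\mathcal D_1\cdots\mathcal D_k\Big\{\det\big[\kappa_I(z_i,\bar z_j)\big]_{i,j\le k}\prod_{j=1}^kg(y_j)\Big\}. \tag{30}$$

### 4.4. Comparison with known densities

Let $a=1$ and $e_p(t)=\sum_{j\le p}t^j/j!$. For $k=1$ and $y>0$, eq. (26) gives

$$R_1^{\rm sup}(z)=\frac{2y}{\sqrt{2\pi}}\operatorname{erfc}(\sqrt2\,y)\,e^{y^2-x^2}\big[e_{N-1}(|z|^2)+e_{N-2}(|z|^2)\big].$$

This is the sum of Edelman's densities [16] for dimensions $N+1$ and $N$, as it must be.

At the other extreme, let all points be real. Then (14) and (22) give densities proportional to $V(x)^4\prod e^{-x_j^2}$ and $V(x)^2\prod e^{-x_j^2}$. In this sector (4) is proportional to the GOE density, so we recover (1).

## 5. Real eigenvalues and imaginary parts

### 5.1. Real eigenvalues

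On the real axis $\mathcal D$ only divides by $g(0)$. Hence (8), (26) and (30) give the following for $0<a\le1$.

*The set $X_N(a)$ of even-numbered points in the union of the real eigenvalues of two independent real matrices of dimensions $N$ and $N+1$ is a determinantal process on $\mathbb R$ with kernel $\kappa_N$. The set $Y_N(a)$ consisting of the second largest, fourth largest, … moduli of the real eigenvalues of one real matrix of dimension $N$ is determinantal on $(0,\infty)$ with kernel $2\kappa_I$.*

For the Ginibre ensemble the first kernel is

$$\kappa_N(x,x')=\frac{e^{-(x^2+x'^2)/2}}{\sqrt{2\pi}}\sum_{j=0}^{N-1}\frac{(xx')^j}{j!}, \tag{31}$$

which is $\sqrt{\pi/2}$ times the complex Ginibre kernel at real arguments. It converges locally uniformly as $N\to\infty$. Therefore $X_N(1)$ converges to the stationary determinantal process with the Gaussian kernel $e^{-(x-x')^2/2}/\sqrt{2\pi}$.

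For even $N$, the interval $(-s,s)$ contains no eigenvalue exactly when $Y_N$ has no point in $(0,s)$. Also, the number of real eigenvalues is $2|Y_N|$. The determinants of [13] and [14] are thus a gap probability and the counting generating function of the single process $Y_N(1)$.

The determinantal structure allows us to compare different $N$ and $a$. Let $\hat H$ be the unitary Fourier transform of $H$ on the real axis. Plancherel's theorem on each horizontal line turns (7) into

$$\|H\|_a^2=\int_{\mathbb R}|\hat H(p)|^2\exp\Big(\frac{a^2p^2}{1+a^2}\Big)dp.$$

With the scalar product of $L^2(\mathbb R)$ we also have

$$(f,\kappa_Nf)=\sum_{j<N}|(f,h_j)|^2=\max_{0\ne H\in\operatorname{span}(H_0,\dots,H_{N-1})}\frac{|(f,H)|^2}{\|H\|_a^2}.$$

As an operator, $\kappa_N$ therefore increases with $N$ and decreases with $a$. It is bounded by its value at $a=0$. That value is the orthogonal projection onto the span, which is the kernel of the GUE with density proportional to $e^{-\operatorname{Tr}S^2}$. The same monotonicity holds for $2\kappa_I$, if we identify $L^2(0,\infty)$ with the functions of parity $(-1)^N$.

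We now use the theorem of Goldman and Lyons [21, 22]. If $0\le K\le K'\le1$ are locally trace class operators, their determinantal processes can be coupled so that the first is a subset of the second. This gives the following.

*For $N\le N'$ and $0<a'\le a\le1$ there is a coupling with $X_N(a)\subset X_{N'}(a')$. If $N'-N$ is even, there is also one with $Y_N(a)\subset Y_{N'}(a')$. Moreover, $X_N(a)$ can be realized as a subset of the spectrum of an $N\times N$ GUE matrix.*

### 5.2. Imaginary parts

The operators $\mathcal L$ and $\mathcal D$ are not Markov kernels. For the imaginary parts alone, however, they can be inverted by Markov kernels. By (3), for each $y\ge0$ the functions

$$p^{\mathbb H}(t\mid y)=\frac{(t-y)E''(t)}{E(y)},\qquad p^{\mathbb C}(t\mid y)=\frac{2g(t)}{E(y)},\qquad t>y, \tag{32}$$

are probability densities.

Suppose that each height $y_j$ is raised independently to a height $t_j$ according to one of these laws. The mean of $\prod v(t_j)$ is then $Z[u]$, with $u$ from (17) or (24). By (13), (18) and (25), this is the quaternion generating functional at $v(y)$ or the complex one at $v(|y|)$. Since $v$ is arbitrary, we have proved the following for $0<a\le1$.

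*Raise the $n$ imaginary parts of the odd spectrum, including the zeros, independently with $p^{\mathbb H}$. The result has the law of the $n$ positive imaginary parts of the quaternion spectrum. Raise the $N$ imaginary parts of the superposed spectrum independently with $p^{\mathbb C}$. The result has the law of the absolute imaginary parts of the complex spectrum.*

In the first coupling, for all $j\le n$ simultaneously, the $j$th largest imaginary part of the real matrix lies below the $j$th largest of the quaternion matrix.

## 6. Truncated orthogonal matrices

The Gaussian form of the weights entered sections 3, 4.1–4.3 and 5.2 only through the following facts:

- the densities have the form (4)–(6), with $E(0)=1$, $g$ even and (3) valid;
- the $H_j$ are holomorphic, real on the axis, of parity $(-1)^j$, and decay fast enough;
- $\omega,H_0',\dots,H_{N-2}'$ span the same space as $H_0,\dots,H_{N-1}$, and $\int\omega\,dx\ne0$.

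The only exception is the explicit constant in (20). We now verify these facts for a second family.

Consider the $N\times N$ corner of a Haar matrix from $O(N+L)$, with $L\ge2$. Its eigenvalues $\lambda$ have a density of the type (4); see [23], and [24] for dimensions of either parity. A real eigenvalue has the weight $(1-\lambda^2)^{L/2-1}$, and a conjugate pair has the weight

$$|1-\lambda^2|^{L-2}\,\frac{\int_b^1(1-t^2)^{(L-3)/2}dt}{\int_0^1(1-t^2)^{(L-3)/2}dt},\qquad b=\frac{2\operatorname{Im}\lambda}{|1-\lambda^2|}.$$

We substitute $\lambda=\tanh z$ with $|y|<\pi/4$. This preserves the order on the real axis and the sign of the imaginary part, and

$$\frac{d\lambda}{dz}=1-\lambda^2,\qquad\frac{2\operatorname{Im}\lambda}{|1-\lambda^2|}=\sin2y,\qquad\frac{1-|\lambda|^2}{|1-\lambda^2|}=\cos2y. \tag{33}$$

The density becomes (4), with $V$ evaluated at the points $\tanh z$ and with

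$$\omega=\cosh^{-L}z,\qquad g(y)\propto\cos^{L-2}2y,\qquad E(y)=\int_y^{\pi/4}2g(t)\,dt.$$

Here $g$ is normalized to be a probability density on $(-\pi/4,\pi/4)$.

The functions $H_j=\omega\tanh^jz$ are holomorphic near the closed strip, have parity $(-1)^j$ and decay exponentially in $x$. They satisfy

$$H_j'=jH_{j-1}-(j+L)H_{j+1},$$

so (11) holds. Upper limits of integration in $y$ are now $\pi/4$. The second identity in (3) holds for $L\ge3$, since $E$ and $E'$ then both vanish there.

By (33), in the variable $\lambda$ the densities (5) and (6) are proportional to

$$|V(\lambda)|^2\prod_j(1-|\lambda_j|^2)^{L-2}\qquad\text{and}\qquad|V(\lambda,\bar\lambda)|\prod_j\operatorname{Im}\lambda_j\,(1-|\lambda_j|^2)^{L-3}.$$

The first is the eigenvalue density of the $N\times N$ corner of a Haar matrix from $U(N+L-1)$ [25]. For $L=2M+2$, the second is that of the $n\times n$ corner of a Haar unitary quaternion matrix of size $n+M$ [26]. We conclude the following.

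*In the coordinate $z=\operatorname{artanh}\lambda$, eqs. (26) and (30) and the coupling by $p^{\mathbb C}$ hold for orthogonal truncations with $L\ge2$ rows and columns removed. The complex partner is the unitary truncation with $L-1$ removed. For $L=2M+2\ge4$, eq. (19) and the coupling by $p^{\mathbb H}$ hold too, and the partner is the quaternion truncation with $M$ removed.*

Here the $H_j$ are orthogonal, with squared norms $B(\frac L2,\frac12)/\binom{j+L-1}{j}$. The even-numbered real eigenvalues of two independent truncations of dimensions $N$ and $N+1$, with the same $L$, are therefore determinantal on $(-1,1)$ with kernel

$$\frac{[(1-\lambda^2)(1-\lambda'^2)]^{(L-1)/2}}{B(\frac L2,\frac12)}\sum_{j=0}^{N-1}\binom{j+L-1}{j}(\lambda\lambda')^j. \tag{34}$$

## 7. Conclusions

We have extended the decimation relations of Dyson, Gunson, Mehta, Forrester and Rains to Ginibre's three ensembles. A conjugate pair and a retained real eigenvalue each count as one point. With this counting, the real ensemble of odd dimension is obtained from the quaternion ensemble by a Laplacian, and two real ensembles of consecutive dimensions are obtained from the complex ensemble by a first derivative. In both cases the real eigenvalues are the boundary term of the operator. The error function of the real ensemble is the first integral of the complex factor $2g$ and the second integral of the quaternion factor $E''$, which is why the operators preserve total probability.

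On the real axis, the superposed and folded spectra are determinantal and are ordered by inclusion as the dimension and the asymmetry vary. For the imaginary parts the relations give explicit couplings. We have not constructed a corresponding coupling of the full positions in the plane, and the quaternion relation is proved only for real matrices of odd dimension.
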